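# Parallel Unbounded Search for the Maximizer of a Unimodal Function: A Sharp Kraft Inequality and Its Converse up to a Bounded Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic algorithm evaluates a unimodal function on $(0,\infty)$ at up to $p$ points per round, and must enclose its maximizer in an interval of length one. Verkhovsky gave an algorithm that uses about $2\log_\lambda n$ rounds when the maximizer lies in $(n-1,n]$, where the base $\lambda$ depends on $p$. We determine, up to a bounded shift of $n$, which nondecreasing bounds $c(n)$ on the number of rounds are achievable. Let $A_k$ be the generalized Fibonacci numbers of block search. Every achievable bound satisfies $\sum_n 1/A_{c(n)}\le 1$. Conversely, if a nondecreasing bound satisfies this inequality, then $c(n+18)$ is achievable. Both statements hold for every $p$, and also when the number of processors grows from round to round. For fixed $p$, an arbitrary bound is achievable for all large $n$ if and only if $\sum_n\lambda^{-c(n)}$ converges. In particular, $\log_\lambda n+(1+\varepsilon)\log_\lambda\ln n$ rounds suffice for large $n$ when $\varepsilon>0$, but not when $\varepsilon=0$. For fixed $p$ we also characterize search on the integers, with a shift of $p+35$.

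**Keywords:** Unbounded Search, Unimodal Function, Parallel Algorithm, Kraft's Inequality, Adversarial Analysis, Block Search

## 1. Introduction and Problem Statement

When a design parameter is tuned by slow experiments, several of which can run side by side, the duration of the project is the number of successive batches. If no upper bound on the best value is known, this duration must depend on that value. Making the search fast for some values makes it slower for others. This paper describes that trade-off.

On a finite interval the minimax problem is classical. Kiefer [1] solved it for one processor, Avriel and Wilde [2] and Karp and Miranker [3] for several, and Beamer and Wilde [4] for batches of varying size.

Unbounded search in an ordered table was introduced by Bentley and Yao [5]. Its cost functions are governed by Kraft's inequality; see Stout [6], Beigel [7], who also treats parallel comparisons, and Reingold and Shen [8].

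The closest work for unimodal functions is that of Goldstein and Reingold [9]. For one processor and integer probes, they prove a Fibonacci version of Kraft's inequality and construct a series of algorithms approaching the resulting lower bounds. Mathur and Reingold [10] generalize the inequality to $k$-modal search.

For $p$ processors, Verkhovsky [11] combines a scanning stage with a detecting stage of about the same duration. The main result of [11] is the bound

$$c_p(n)=\left\lceil 2\log_{\lceil p/2\rceil+1}(n+1)\right\rceil-1. \tag{1.1}$$

For odd $p$, the appendix of [11] uses the slightly smaller base $\lambda$ defined in (2.4) below.

**Definition 1.1.** A function $f$ on $(0,\infty)$ is *unimodal* with *maximizer* $s>0$ if it is strictly increasing on $(0,s]$ and strictly decreasing on $[s,\infty)$.

**Definition 1.2.** A *schedule* is a sequence of positive integers $p_1,p_2,\dots$. In round $t$, an algorithm evaluates $f$ at up to $p_t$ points, called *probes*, which may depend on the values found in earlier rounds. It stops by naming a closed interval of length at most one that contains $s$. All algorithms are deterministic, and only rounds are counted. The setting of [11] is the constant schedule $p_t=p$, with the tolerance scaled to one.

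**Definition 1.3.** A function $c$ from positive integers to positive integers is *achievable* if some algorithm stops within $c(n)$ rounds whenever $s\in(n-1,n]$. It is *eventually achievable* if some algorithm always stops and meets this bound for all sufficiently large $n$.

Our goal is to describe the achievable functions. One consequence is that the factor 2 in (1.1) can be replaced by $1+o(1)$, with base $\lambda$, for every fixed $p$.

Some special cases of our results should not be regarded as new. For $p=1$, a Kraft-type necessary condition and nearly optimal algorithms are due to [9]. For even $p$, two nearby probes imitate one comparison with $s$, so the asymptotic behaviour is essentially that of ordered search [7]. For odd $p$, pairing probes loses in the leading term.

To our knowledge, the sharp inequality for odd $p\ge3$ and for variable schedules is new. So is the converse with a bounded shift for odd $p$, including $p=1$, and for growing schedules. The precision of this converse matters. An additive constant in the number of rounds changes the range covered in $k$ rounds by a constant *factor*. Our shift changes that range by at most 18 *units*, for all $k$ simultaneously.

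## 2. Basic Parameters and Main Results

### 2.1. Basic Relations

Put $A_0=1$ and $B_0=0$. With $r=\lceil p_t/2\rceil$, define

$$(A_t,B_t)=\begin{cases}(rA_{t-1}+B_{t-1},\; rA_{t-1}), & p_t \text{ odd},\\ ((r+1)A_{t-1},\; rA_{t-1}+B_{t-1}), & p_t\text{ even}.\end{cases} \tag{2.1}$$

These are the recurrences of block search on a finite interval [2–4]. The ratios $\gamma_t=B_t/A_t$ satisfy

$$\gamma_t=\frac{r}{r+\gamma_{t-1}}\quad(p_t\text{ odd}),\qquad \gamma_t=\frac{r+\gamma_{t-1}}{r+1}\quad(p_t\text{ even}). \tag{2.2}$$

Hence $1/2\le\gamma_t\le1$ for $t\ge1$, and so $A_{t+1}\ge\frac32A_t$. Equality forces $\gamma_t=1/2$ and $\gamma_{t+1}=2/3$, so it cannot occur twice in succession. Therefore

$$\sum_{k\ge j}\frac1{A_k}<\frac3{A_j}\quad(j\ge1),\qquad \sum_{k\ge1}\frac{k}{A_k}<\infty. \tag{2.3}$$

For a constant schedule, $A_k$ lies between two positive multiples of $\lambda^k$, where

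$$\lambda=\frac{r+\sqrt{r^2+4r}}2\quad(p=2r-1),\qquad \lambda=r+1\quad(p=2r). \tag{2.4}$$

Indeed, $A_k=\big(\lambda^{k+1}-(r-\lambda)^{k+1}\big)/(2\lambda-r)$ for odd $p$, and $A_k=\lambda^k$ for even $p$. For $p=1$ the $A_k$ are the Fibonacci numbers.

### 2.2. Main Results

**Theorem 2.1.**

(a) For every schedule, every achievable $c$ satisfies

$$\sum_{n\ge1}\frac1{A_{c(n)}}\le1. \tag{2.5}$$

(b) Suppose that the schedule is nondecreasing, for example constant. If $c$ is nondecreasing and satisfies (2.5), then $n\mapsto c(n+18)$ is achievable.

**Theorem 2.2.**

(a) Suppose that the schedule is constant or that $c$ is nondecreasing. Then $c$ is eventually achievable if and only if $\sum_n1/A_{c(n)}<\infty$. For a constant schedule this means $\sum_n\lambda^{-c(n)}<\infty$.

(b) For a constant schedule, if any $c$ satisfies (2.5), then $c+5$ is achievable. If $p\ge13$, then $c+1$ is achievable.

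In the *lattice problem*, $f$ is defined on the positive integers. It strictly increases up to a unique peak $n$ and strictly decreases afterwards, and the algorithm must output $n$ within $c(n)$ rounds. Put $V_k=A_k+B_k$.

**Theorem 2.3.** Consider the lattice problem with a constant schedule $p$, and let $c$ be nondecreasing. If $c$ is achievable, then $\sum_{n\ge1}1/V_{c(n)}\le1$. Conversely, if this inequality holds, then $n\mapsto c(n+p+35)$ is achievable.

Section 3 proves the necessary conditions. Sections 4–6 construct the algorithm, and Section 7 derives the upper bounds. Two computations are placed in the Appendix.

## 3. Lower Bound as a Game with an Adversary

### 3.1. Brackets and Their Potential

**Definition 3.1.** Let $m$ be a probe with the largest value found so far. Let $a$ and $b$ be the nearest probes to its left and right, with $a=0$ or $b=\infty$ if there is none. The interval $(a,b)$ is the *bracket*, and $(a,m]$, $(m,b]$ are its *sides*.

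By unimodality, $s\in(a,b)$. The adversary will keep the values strictly increasing up to $m$ and strictly decreasing after $m$. Then every point of the bracket is the maximizer of some unimodal function consistent with the answers, as piecewise linear interpolation shows.

In the next round the adversary can make $m$, or any new probe inside the bracket, the best point. It gives that probe a value above all earlier ones if the probe is new, and fills in the other new values monotonically.

Fix a finite atomless measure $\mu$ on $(0,\infty)$. If the sides after round $t$ have masses $x$ and $x'$, define

$$\Psi_t=A_t\max(x,x')+B_t\min(x,x').$$

This expression is nondecreasing in both masses.

**Proposition 3.1.** Let $p=p_t$ and $x_1,\dots,x_{p+2}\ge0$. For some $j\le p+1$,

$$A_t\max(x_j,x_{j+1})+B_t\min(x_j,x_{j+1})\ \ge\ A_{t-1}(x_1+\dots+x_{p+1})+B_{t-1}x_{p+2}. \tag{3.1}$$

The proof is given in Appendix A1.

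**Proposition 3.2.** The adversary can ensure that $\Psi_t\ge\mu(0,\infty)$ after every round $t\ge1$.

*Proof.* We may assume that the first round contains a probe, since an added probe can be ignored.

For $t\ge2$, the old best point and the new probes cut the bracket into at most $p_t+2$ pieces. List their masses in order, starting at the outer end of the heavier side. Put zeros in front to obtain $p_t+2$ numbers. The last piece belongs to the lighter side and $B_{t-1}\le A_{t-1}$, so the right side of (3.1) is at least $\Psi_{t-1}$.

For $t=1$, list the masses of the at most $p_1+1$ pieces, append one zero, and pad with zeros in front. The right side of (3.1) then equals $\mu(0,\infty)$.

Take the pair supplied by Proposition 3.1. If it includes an artificial zero, replace it by a pair of adjacent genuine pieces containing its genuine member, if it has one. This does not decrease the left side of (3.1). The adversary makes the common endpoint of the pair the best point. ∎

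### 3.2. Proofs of the Necessary Conditions

*Proof of Theorem 2.1(a), and of necessity in Theorem 2.2(a).* Let $F$ be a nonempty finite set of integers $n$ for which the algorithm meets the bound $c(n)$. Give $\mu$ density $1/A_{c(n)}$ on $(n-1,n]$ for $n\in F$, and density zero elsewhere.

Against the adversary, the bracket always has positive mass. It therefore contains a possible maximizer in some $(n-1,n]$ with $n\in F$. So the algorithm stops, at some round $t\le\max_{n\in F}c(n)$.

The final bracket has length at most one. Each of its points is a possible maximizer, so each interval $(n-1,n]$ with $n\in F$ that meets it has $c(n)\ge t$. The density on the bracket is thus at most $1/A_t$, and

$$\sum_{n\in F}\frac1{A_{c(n)}}\le\Psi_t\le A_t\,\mu(a,b)\le1 .$$

Taking the supremum over $F$ proves both claims. ∎

*Proof of necessity in Theorem 2.3.* Give $\mu$ density $1/V_{c(n)}$ on $(n-1,n]$ for $n\le N$, and use the same adversary. Every integer in the open bracket is a possible peak. Since the bracket has positive mass, $a+1\le N$, so the algorithm stops at some round $t\le c(N)$.

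The final bracket has the form $(n-1,n+1)$, and $c(n+1)\ge c(n)\ge t$. Each side has mass at most $1/V_t$. Hence $\sum_{n\le N}1/V_{c(n)}\le\Psi_t\le1$. ∎

## 4. Search Diagrams as Words

### 4.1. Expansion Rules

Optimal block search cuts a bracket into alternately long and short pieces [2,3], as in the search diagrams of [11]. We record these pieces by the letters $L$ and $S$.

Let $\omega_t=LSL\cdots$ be the alternating word of length $p_t+1$. The only word of *depth* $0$ is $L$. A word of depth $t$ is obtained by *expanding* each letter of a word of depth $t-1$:

- Each $L$ becomes either $\omega_t$ or its reversal, with an independent choice for each occurrence.
- Each $S$ becomes $L$ if $p_t$ is odd, and remains $S$ if $p_t$ is even.

By (2.1), every word of depth $t$ has $A_t$ letters $L$ and $B_t$ letters $S$. For $p=1$ these rules are the random Fibonacci substitution of Godrèche and Luck [12].

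A *prefix of depth $t$* is a prefix, possibly empty, of a word of depth $t$. Define

$$d_t(u)=\#_S(u)-\gamma_t\,\#_L(u),\qquad \rho_t=\max_{j\le t}\lceil p_j/2\rceil .$$

**Proposition 4.1.** For $t\ge1$, every prefix $u$ of depth $t$ satisfies $|d_t(u)|\le\min(t,\ \rho_t+\gamma_t)$.

The proof is given in Appendix A2. It uses the familiar decomposition of a prefix into images of shorter prefixes (compare [13]).

### 4.2. Length and Mass

Fix an integer $M\ge2$, and put

$$\delta=1/M,\qquad W_k=(1-\delta)A_k+\delta B_k .$$

Then $(1-\delta)A_k\le W_k\le A_k$.

Let $u$ be a string of letters at depth $t\le k$. Expand it to depth $k$, and give each $L$ length $1-\delta$ and each $S$ length $\delta$. Denote the total by $\|u\|_k$. It does not depend on the choices made in the expansion, and a whole word has length $W_k$.

For a letter $X$ occurring at depth $t$, the ratios $\|X\|_k/W_k$ lie in $[0,1]$. Choose a sequence of $k\to\infty$ along which they converge for all such $t$ and $X$, by a diagonal argument. Call the limit the *mass* $y(X)$, and extend it additively to strings. Mass is nonnegative, is preserved by expansion, and equals 1 on a whole word.

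For a constant schedule one may use the following explicit masses instead, which have the same three properties. At depth $t$, take $y(L)=\lambda^{-t}$. Take $y(S)=\lambda^{-t-1}$ for odd $p$ and $y(S)=0$ for even $p$.

Define

$$E_k=\begin{cases}\max\{1,\ \delta\min(k,\lceil p_k/2\rceil+1)\}, & \text{if the schedule is nondecreasing},\\ k,&\text{otherwise}.\end{cases} \tag{4.1}$$

**Proposition 4.2.** If $k\ge1$ and $u$ is a prefix of depth at most $k$, then

$$\big|\,\|u\|_k-W_k\,y(u)\big|\le E_k .$$

*Proof.* Expanding $u$, we may assume that its depth is $k$. Write $y_L,y_S$ for the masses of the letters at this depth.

The quantity $\|u\|_k-W_ky(u)$ is a linear form in $(\#_L(u),\#_S(u))$ that vanishes at $(A_k,B_k)$. It therefore equals $\sigma d_k(u)$, where $\sigma=\delta-W_ky_S$.

The expansion of $L$ contains at least $\lceil p_{k+1}/2\rceil$ copies of the expansion of $S$. Thus $y_L\ge\lceil p_{k+1}/2\rceil y_S$. Since $A_k(y_L+\gamma_ky_S)=1$ and $W_k\le A_k$,

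$$-\frac1{\lceil p_{k+1}/2\rceil+\gamma_k}\le\sigma\le\delta .$$

In particular $|\sigma|\le1$, and Proposition 4.1 gives the bound $k$.

For a nondecreasing schedule, $\rho_k=\lceil p_k/2\rceil\le\lceil p_{k+1}/2\rceil$. Proposition 4.1 then bounds $|\sigma d_k(u)|$ by 1 if $\sigma<0$, and by $\delta\min(k,\rho_k+1)$ if $\sigma\ge0$. ∎

## 5. Structure of the Unbounded Search

All our upper bounds follow from the next statement, which is proved in this section and the next.

**Proposition 5.1.** Let $0=N_0<N_1<\cdots$ be multiples of $\delta$, let $R_i=(N_{i-1},N_i]$, and let $k_1,k_2,\dots$ be positive integers. Suppose that

$$\sum_{i\ge1}\frac{|R_i|+2E_{k_i}+4}{W_{k_i}}\le1. \tag{5.1}$$

Then there is an algorithm that probes only multiples of $\delta$ and, whenever $s\in R_i$, reaches a bracket of length at most one within $k_i$ rounds.

The plan is to give each $R_i$ its own portion of the unit mass, with a margin on both sides. This idea comes from the alphabetic codes of Gilbert and Moore [14]. Proposition 4.2 lets the margins have width $E_{k_i}+1$, however long $R_i$ is.

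### 5.1. Deadlines and Labels

A *cell* is an interval $((j-1)\delta,j\delta]$ with $j\ge1$. Put $R_i^+=(N_{i-1}-1,N_i+1]$.

Assign each cell $z$ to the index $i$ that minimizes $(k_i,i)$ lexicographically among those with $z\subset R_i^+$. Call this $k_i$ the *deadline* $\tau(z)$. Let $Z_i$ be the set of cells assigned to $i$. It has at most $(|R_i|+2)/\delta$ members.

If $i<j$, then $Z_i$ lies to the left of $Z_j$. Otherwise a cell of $Z_j$ would lie to the left of a cell of $Z_i$. Both endpoints of $R_i^+$ increase with $i$, so both cells would lie in $R_i^+\cap R_j^+$. They could not then choose differently between $i$ and $j$.

Let $\alpha_i$ be the sum of the first $i-1$ terms of (5.1). Give the cells of $Z_i$, from left to right, the *labels*

$$\pi(z)=W_{k_i}\alpha_i+E_{k_i}+1+j\delta,\qquad j=0,1,2,\dots$$

Then

$$W_{k_i}\alpha_i+E_{k_i}+1\le\pi(z)<W_{k_i}\alpha_{i+1}-E_{k_i}-1. \tag{5.2}$$

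Let $z\in Z_i$, and let $u$ be a prefix of depth at most $k_i$. Proposition 4.2 and (5.2) give two implications:

$$\|u\|_{k_i}\le\pi(z)+1\ \Longrightarrow\ y(u)<\alpha_{i+1}, \tag{5.3}$$

$$\|u\|_{k_i}\ge\pi(z)-1\ \Longrightarrow\ y(u)\ge\alpha_i. \tag{5.4}$$

### 5.2. Tiles

**Definition 5.1.** Let $uX$ be a prefix of depth $t$ with last letter $X$. Its *shadow* $\Sigma(u,X)$ is the set of cells $z$ such that

$$\tau(z)\ge t\qquad\text{and}\qquad\|u\|_{\tau(z)}\le\pi(z)<\|uX\|_{\tau(z)}.$$

**Definition 5.2.** Let $J$ be a nonempty, possibly infinite, union of consecutive cells. It is a *short $L$-tile* if $|J|\le1-\delta$, and a *short $S$-tile* if it is a single cell. It is an *$X$-tile of depth $t$* if it is a short $X$-tile, or if all its cells lie in the shadow $\Sigma(u,X)$ of some prefix $uX$ of depth $t$.

A nonempty interval of cells inside a tile is a tile of the same type and depth. A single cell is a tile of both types at every depth. By (5.1) and (5.2), $0\le\pi(z)<W_{\tau(z)}$ for every cell, so $(0,\infty)$ is an $L$-tile of depth 0.

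**Proposition 5.2.** A tile of depth $t$ that contains a cell $z$ with $\tau(z)\le t$ is short.

*Proof.* We may assume that the tile lies in a shadow $\Sigma(u,X)$. Then $z\in Z_i$ for some $i$ with $k_i=t$. Since $\|X\|_t<1$, both $\|u\|_t$ and $\|uX\|_t$ are within 1 of $\pi(z)$. By (5.3) and (5.4),

$$\alpha_i\le y(u)\le y(uX)<\alpha_{i+1}.$$

Suppose that the shadow also contains a cell of $Z_j$. The same implications, applied to that cell, give $y(u)<\alpha_{j+1}$ and $y(uX)\ge\alpha_j$. Thus $\alpha_i<\alpha_{j+1}$ and $\alpha_j<\alpha_{i+1}$, which forces $j=i$.

So the shadow lies in $Z_i$. Its labels are spaced by $\delta$ and lie in a half-open interval of length $\|X\|_t$. There are at most $M-1$ of them if $X=L$, and at most one if $X=S$. ∎

**Proposition 5.3.** Let $J$ be an $X$-tile of depth $t$, and let $X_1\cdots X_q$ be any permitted expansion of $X$. Then $J$ is the union of disjoint intervals $K_1,\dots,K_q$, ordered from left to right, where each $K_j$ is empty or is an $X_j$-tile of depth $t+1$.

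*Proof.* A short $S$-tile is a tile of either type. For a short $L$-tile, take $K_j=J$ for one index with $X_j=L$, and leave the other intervals empty.

Now let $J$ not be short, so that it lies in some $\Sigma(u,X)$. By Proposition 5.2, all its cells have deadline at least $t+1$. Expand $u$ to $u'$, and put $v_j=u'X_1\cdots X_j$ for $0\le j\le q$. Expansion preserves the lengths $\|\cdot\|_k$ for $k\ge t+1$. Hence each cell $z$ of $J$ lies in $\Sigma(v_{j-1},X_j)$ for exactly one index $j=j(z)$.

It remains to show that $j(z)$ is nondecreasing from left to right. Within one $Z_i$ this holds because the labels increase.

Let $z\in Z_i$ and $z'\in Z_{i'}$ with $i<i'$, and suppose that $j(z')<j(z)$. The prefix $v=v_{j(z')}$ satisfies

$$\|v\|_{k_i}\le\pi(z),\qquad \|v\|_{k_{i'}}>\pi(z').$$

By (5.3) and (5.4), $y(v)<\alpha_{i+1}\le\alpha_{i'}\le y(v)$, a contradiction. ∎

Empty pieces would make two probes coincide, so we must remove them without disturbing the alternation of types.

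**Proposition 5.4.** Let $J$ be an $L$-tile of depth $t$, and choose a finite endpoint of $J$. Put $p=p_{t+1}$, and let $X_1\cdots X_{p+1}$ be the reversal of $\omega_{t+1}$. Then $J$ can be cut into nonempty intervals $J_1,\dots,J_q$ with $q\le p+1$, listed from the chosen endpoint, such that $J_j$ is an $X_j$-tile of depth $t+1$.

Moreover, every $S$-tile of depth $t$ is a tile of depth $t+1$ whose type is opposite to $X_1$.

*Proof.* Both orientations of $\omega_{t+1}$ are permitted expansions. Proposition 5.3 therefore gives possibly empty intervals $K_1,\dots,K_{p+1}$ of the required types, listed from the chosen endpoint.

Define $J_1,J_2,\dots$ in turn until $J$ is exhausted. Let $J_j$ be the unused part of $K_j$ if that part is nonempty. Otherwise let $J_j$ be the next unused cell. In both cases $J_j$ is an $X_j$-tile. By induction, $J_1\cup\dots\cup J_j$ is an initial segment of $J$ containing $K_1\cup\dots\cup K_j$. So the process ends after at most $p+1$ steps.

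For the last statement, note that $X_1=S$ for odd $p$ and $X_1=L$ for even $p$. In both cases $S$ expands to the opposite letter, and Proposition 5.3 applies. ∎

## 6. The Parallel Algorithm

### 6.1. Description

The algorithm maintains the following invariant:

*After round $t$, one side of the bracket is an $L$-tile of depth $t$ and the other is an $S$-tile of depth $t$.*

1. **First round.** Cut $(0,\infty)$ by Proposition 5.4, starting from $0$. If only one piece results, split off its first cell and give that cell the opposite type. Probe all the cut points.
2. **Later rounds.** Cut the $L$-side by Proposition 5.4, starting from the best point $m$. Leave the $S$-side uncut. Probe all the cut points.
3. **Update.** Choose the best among the new probes and the old best point, if there is one, breaking ties arbitrarily. The two pieces adjacent to it are the new sides.
4. **Stop** as soon as the bracket has length at most one.

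No separate scanning and detecting modes are needed, because an infinite side is treated like any other tile.

### 6.2. Proof of Proposition 5.1

Round $t$ uses at most $p_t$ probes, all of them multiples of $\delta$. By Proposition 5.4, the pieces, including the uncut side, are tiles of depth $t$ with alternating types. Any two adjacent pieces therefore satisfy the invariant. The maximizer stays in the bracket by unimodality.

Let $s\in R_i$, and suppose that the algorithm performs round $t=k_i$. The cell $z$ containing $s$ lies in one side $J$ of the resulting bracket, and $\tau(z)\le t$. By Proposition 5.2, $J$ is short, so $|J|\le1-\delta$.

Let $z'$ be the cell of the other side that is adjacent to $m$. It is a translate of $z$ by at most $1-\delta$. Hence $z'\subset R_i^+$ and $\tau(z')\le t$, so the other side is short as well.

The sides have opposite types. Their total length is at most $(1-\delta)+\delta=1$, and the algorithm stops. ∎

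## 7. Complexity Analysis

### 7.1. Proofs of the Upper Bounds

*Proof of Theorem 2.1(b).* Put $c'(n)=c(n+18)$. By (2.5), $c'$ is unbounded. Let $k_1<k_2<\cdots$ be its values, and let $R_i$ be the union of the intervals $(n-1,n]$ with $c'(n)=k_i$.

Each of the first 18 terms of (2.5) is at least $1/A_{k_1}$. Together with (2.3), this gives

$$\theta:=\sum_i\frac{|R_i|+6}{A_{k_i}}\le1-\frac{18}{A_{k_1}}+6\sum_{k\ge k_1}\frac1{A_k}<1 .$$

By (4.1), $E_k\le1+\delta k$. The left side of (5.1) is therefore at most

$$\frac1{1-\delta}\Big(\theta+2\delta\sum_{k\ge1}\frac k{A_k}\Big).$$

This is less than 1 for small $\delta$, and Proposition 5.1 applies. ∎

*Proof of sufficiency in Theorem 2.2(a).* Take $\delta=1/2$, so that $W_k\ge A_k/2$.

For a constant schedule, let $R_i=(i-1,i]$ and $k_i=c(i)$. The numbers $E_k$ are bounded, so the series (5.1) converges.

For nondecreasing $c$, let $R_i$ be the level sets of $c$, as in the preceding proof. The $k_i$ are distinct and $E_k\le k$, so the series converges by (2.3).

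In either case, choose a tail of the series with sum at most $1/2$. Merge all earlier intervals into one, and give it a deadline so large that its term is at most $1/2$. Proposition 5.1 gives an algorithm that always stops and meets $c$ on the tail. ∎

*Proof of Theorem 2.2(b).* For $k\ge1$ we have $A_{k+5}\ge(3/2)^5A_k>7.5A_k$. If $p\ge13$, then already $A_{k+1}\ge7.5A_k$.

Take $R_i=(i-1,i]$, with $k_i=c(i)+5$ or $k_i=c(i)+1$ respectively. For small $\delta$, every $E_k$ equals 1. The left side of (5.1) is then at most $7/(7.5(1-\delta))$, which is less than 1 for small $\delta$. ∎

*Proof of the converse in Theorem 2.3.* Take $\delta=1/2$. Place the lattice value $f(n)$ at the point $n/2$, interpolate linearly, and extend increasingly on $(0,1/2]$. A bracket of length at most one then identifies the peak.

Let $k_1<k_2<\cdots$ be the values of $c(n+p+35)$, and let $m_i$ be the number of $n$ at which the value is $k_i$. Let $R_i$ be the union of the corresponding cells $((n-1)/2,n/2]$.

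Here $W_k=V_k/2$ and $2E_k\le\lceil p/2\rceil+1$. So the left side of (5.1) is at most $\sum_i(m_i+p+11)/V_{k_i}$.

By (2.1), $V_{k+1}=(p+1)A_k+B_k\ge\frac{p+2}2V_k$. Consequently

$$\sum_i\frac{m_i+p+11}{V_{k_i}}\le1-\frac{p+35}{V_{k_1}}+\frac{(p+11)(p+2)}{p\,V_{k_1}}\le1 ,$$

because $(p+11)(p+2)/p=p+13+22/p$. Proposition 5.1 applies. ∎

### 7.2. Explicit Bounds

Write $\ln^{(j)}$ for the $j$-fold iterated logarithm, and put $\Lambda_j(n)=n\ln n\cdots\ln^{(j)}n$.

**Proposition 7.1.** Fix a constant schedule $p$ and an integer $j\ge1$.

(a) For every $\varepsilon>0$, some algorithm uses at most $\log_\lambda\Lambda_j(n)+\varepsilon\log_\lambda\ln^{(j)}n$ rounds for all large $n$.

(b) For every algorithm and every constant $C$, the worst case over $s\in(n-1,n]$ exceeds $\log_\lambda\Lambda_j(n)+C$ rounds for infinitely many $n$.

(c) The bound $\min\{k: A_k\ge(n+20)\log_2^2(n+20)\}$ is achievable, for all $n\ge1$.

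*Proof.* The series $\sum 1/\big(\Lambda_j(n)(\ln^{(j)}n)^\varepsilon\big)$ converges for $\varepsilon>0$ and diverges for $\varepsilon=0$. Parts (a) and (b) now follow from Theorem 2.2(a).

For (c), apply Theorem 2.1(b) to $c(n)=\min\{k:A_k\ge(n+2)\log_2^2(n+2)\}$. Its sum (2.5) is at most $\int_2^\infty dx/(x\log_2^2x)=\ln2<1$. ∎

**Example 7.1.** For $p=4$ and $n=10^6$, formula (1.1) gives 25 rounds, and Proposition 7.1(c) gives 19. For every fixed $p$, the bound in (c) is $\log_\lambda n+O(\log\log n)$.

### 7.3. Sharpness

**Remark 7.1.** For a nondecreasing schedule, the constant 1 in (2.5) is best possible. Take $c(n)=k$ for $n<A_k$, and continue with values that grow fast enough for (2.5) to hold. By Theorem 2.1(b), there is an achievable function whose sum is at least $1-19/A_k$.

**Remark 7.2.** The shift in Theorem 2.1(b) cannot be removed in general. Let $p=2r$, let $c(n)=1$ for $n\le r$, and continue so that (2.5) holds. This is possible because $A_1=r+1$.

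We may assume that the first round uses exactly $2r$ probes $x_1<\dots<x_{2r}$. Put $x_0=0$. To achieve $c$, every possible bracket that meets $(0,r]$ must have length at most one. By induction, $x_{2i}\le i$ for $i\le r$. But then the possible bracket $(x_{2r-1},\infty)$ meets $(0,r]$, a contradiction.

**Remark 7.3.** We have not optimized the shifts $18$ and $p+35$. We do not claim a bounded shift for schedules that are not nondecreasing. For them, Theorem 2.1(a), Theorem 2.2(a) with nondecreasing $c$, and Proposition 5.1 still apply.

## Appendix

Unprimed symbols refer to depth $t-1$ and primed symbols to depth $t$. Throughout, $p=p_t$ and $r=\lceil p/2\rceil$.

### A1. Proof of Proposition 3.1

For $1\le j\le p+1$, let $Q_j=A'x_o+B'x_e$, where $o$ is the odd and $e$ the even member of $\{j,j+1\}$. Since $A'\ge B'$, the left side of (3.1) is at least $Q_j$. It suffices to write the right side as a convex combination of the $Q_j$.

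Put $\eta=A/B'-A/A'\ge0$. For indices from $0$ to $p+1$, define

$$w_{2i}=i\eta,\qquad w_{2i+1}=A/A'-i\eta .$$

In $\sum_{j=1}^{p+1}w_jQ_j$, the coefficient of $x_j$ for $j\le p+1$ is

- $A'(w_{j-1}+w_j)=A$ if $j$ is odd;
- $B'(w_{j-1}+w_j)=A$ if $j$ is even.

It remains to check the coefficient of $x_{p+2}$, the signs of the weights, and their sum.

*Odd $p$.* Here $A'=rA+B$ and $B'=rA$, so

$$w_{2r}=r\eta=1-rA/A'=B/A'.$$

The coefficient of $x_{p+2}$ is $A'w_{2r}=B$. All weights are nonnegative, because $r\eta=B/A'\le A/A'$. Their sum is $\sum_{i=1}^r(w_{2i-1}+w_{2i})=rA/B'=1$.

*Even $p$.* Here $A'=(r+1)A$ and $B'=rA+B$, so

$$w_{2r+1}=(r+1)A/A'-rA/B'=B/B'.$$

The coefficient of $x_{p+2}$ is $B'w_{2r+1}=B$. All weights are nonnegative, because $w_{2r+1}$ is the smallest one with odd index. Their sum is $w_1+\sum_{i=1}^r(w_{2i}+w_{2i+1})=(r+1)A/A'=1$. ∎

### A2. Proof of Proposition 4.1

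Define $h_0=0$ and

$$h'=\gamma'(h+1)\quad(p\text{ odd}),\qquad h'=h+\gamma'-\gamma\quad(p\text{ even}).$$

We prove by induction that $|d_t(u)|\le h_t$ for every prefix of depth $t$. At depth 0 this holds because $\gamma_0=0$.

A prefix $u$ of depth $t$ has one of two forms:

1. It is the expansion of a prefix $v$ of depth $t-1$. Here $|d(v)|\le h$.
2. It is such an expansion followed by a nonempty proper prefix $w$ of the expansion of the next letter. That letter must be $L$. Both $v$ and $vL$ are prefixes, and $d(vL)=d(v)-\gamma$, so

$$-h+\gamma\le d(v)\le h. \tag{A.1}$$

*Odd $p$.* By (2.2), $r(1-\gamma')=\gamma\gamma'$. Checking the two letters shows that expansion multiplies $d$ by $-\gamma'$. In the first form, therefore, $|d'(u)|\le\gamma'h\le h'$.

In the second form, $w$ consists of at most $r-1$ pairs, each containing one $L$ and one $S$, and at most one further letter. Hence

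$$-\gamma'\le d'(w)\le(r-1)(1-\gamma')+1=\gamma'+\gamma\gamma' .$$

By (A.1), $d'(u)=-\gamma'd(v)+d'(w)$ lies in $[-\gamma'(h+1),\ \gamma'(h+1)]=[-h',h']$.

*Even $p$.* By (2.2), $r(1-\gamma')=\gamma'-\gamma\ge0$, and expansion preserves $d$. In the first form, $|d'(u)|\le h\le h'$.

In the second form, $w$ is $(LS)^i$ or $(LS)^iL$ with $i\le r$. Hence $-\gamma'\le d'(w)\le\gamma'-\gamma$. By (A.1), $d'(u)=d(v)+d'(w)$ lies in $[-h',h']$.

*Bounds on $h_t$.* In both cases $h'\le h+1$, so $h_t\le t$.

Put $g_t=h_t-\gamma_t$, so that $g_0=0$. An even round leaves $g$ unchanged. An odd round gives

$$g'=\gamma'h=\frac{r(g+\gamma)}{r+\gamma}.$$

If $g\le\rho$ and $r\le\rho$, then $g'\le r(\rho+\gamma)/(r+\gamma)\le\rho$. By induction $g_t\le\rho_t$, that is, $h_t\le\rho_t+\gamma_t$. ∎
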